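# How much bias does a Gaussian estimator of a support function need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized support function estimator of Gafarov (2024) is uniformly asymptotically Gaussian even when the identified set has a flat face, but its bias is of larger order than $n^{-1/2}$. This paper determines how much bias Gaussianity requires. (i) Near a flat face, every estimator within distance $\epsilon$ of a normal law with variance $O(1/n)$ has worst-case bias at least of order $\sqrt{\log(1/\epsilon)/n}$. In particular, no estimator is both uniformly $\sqrt n$-consistent and uniformly Gaussian. (ii) Quadratic regularization, and any smoothing with comparable derivatives, needs a tuning parameter of order $1/(\epsilon\sqrt n)$. (iii) A randomized estimator attains the lower bound in finite samples and in total variation, using $O(\log(1/\epsilon))$ linear programs. It allows flat faces and overidentifying constraints at the same time.

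## 1. Introduction

An estimate and its standard error are usually read against normal quantiles. For bounds in affine moment inequality models, this practice can fail. If the identified set has a face orthogonal to the direction of interest, the bound is a nondifferentiable function of the moments, and its sample analog has a non-Gaussian limit.

Gafarov (2024) restores normality by adding a penalty $\mu_n\|\theta\|^2$ to the linear program that defines the bound. His estimator is uniformly Gaussian around the regularized population value provided that $\mu_n\sqrt n\to\infty$. At a flat face, that center can lie an unbounded number of standard errors from the true bound. Is this bias caused by the quadratic penalty, or is it the price of normality itself?

The impossibility theorem of Hirano and Porter (2012) does not answer the question. It excludes regular and locally unbiased estimators. It leaves room for an estimator that is normal under every local alternative, with a bounded bias and a variance that both depend on the alternative.

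This paper gives the answer up to constants. Write the worst-case bias as $b/\sqrt n$, and let $\epsilon$ be the worst-case distance from a normal law.

First, every estimator with a standard error of order $n^{-1/2}$ has $b\ge c\sqrt{\log(1/\epsilon)}$. A diverging bias is therefore unavoidable.

Second, regularization is far from this limit. For any plug-in estimator based on smoothing at scale $\mu$, the error $\epsilon$ is at least of order $1/(\mu\sqrt n)$. This is the order of the remainder in Gafarov's linear expansion, so another smooth penalty cannot improve that rate.

Third, randomization attains $b\le C\sqrt{\log(1/\epsilon)}$. With a bias of order $\sqrt{\log n/n}$, regularization leaves an error of order at least $1/\sqrt{\log n}$. For the same order of bias, the new estimator can have error $n^{-A}$ for any fixed $A$. A variant has polynomially small error and is asymptotically equivalent to the ordinary support function estimator in the regular case.

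The constants in the general construction are large, and its purpose is to establish the rate. In the basic Gaussian two-vertex example the rate is attained in closed form, with no increase in variance, by drawing a tuning parameter at random.

Section 2 sets up the model and reviews earlier work. Section 3 states the results, Section 4 works out the closed-form case, and Section 5 concludes. The longer proofs are in Appendix A.

Throughout, $d_{\rm P}$ is the Lévy–Prokhorov distance and $d_{\rm TV}\ge d_{\rm P}$ is the total variation distance. Random variables stand for their laws. Matrices carry the Frobenius norm, $\bar\Phi=1-\Phi$ is the standard normal tail, and $x_+=\max\{x,0\}$. A $p$-coin is a Bernoulli$(p)$ variable. The positive constants $c$ and $C$ may change from line to line.

## 2. Setup, a motivating example, and related literature

### 2.1. The support function and the class of distributions

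The data are $n$ i.i.d. copies of a $k\times(d+1)$ matrix $W$ with law $P$, mean $w_P$, and sample mean $\bar W$. Let $g(w,\theta)=w(\theta',-1)'$, and let $\Theta\subset\mathbb R^d$ be a known compact box. The identified set consists of the $\theta\in\Theta$ such that
$$
g_j(w_P,\theta)=0\ \ (j\in\mathcal J_{=}),\qquad g_j(w_P,\theta)\le0\ \ (j\in\mathcal J_{\le}).
$$
The parameter $v(P)$, also written $v(w_P)$, is the minimum of $\theta_1$ over this set. The regularized support function $v(\mu,w_P)$ is the minimum of $\theta_1+\mu\|\theta\|^2$.

Fix $\Lambda,M,\iota>0$, and let $\mathcal P$ be the class of laws satisfying two assumptions.

**Assumption 1.** The identified set is nonempty, and the $k$ moment conditions have a vector of Lagrange multipliers with $\|\lambda\|_\infty<\Lambda$.

**Assumption 2.** $E_P\|W\|^{2+\iota}<M^{2+\iota}$.

The linear independence constraint qualification (LICQ) holds if, at every feasible point, the binding constraints have linearly independent gradients. The box constraints are counted among them. Gafarov imposes a uniform version of LICQ and deduces a bound on the multipliers, so his class is contained in $\mathcal P$ for suitable constants. The class $\mathcal P$ also admits redundant and overidentifying constraints.

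An *estimator* is a function of the sample and of independent auxiliary randomness.

**Definition 1.** An estimator $T$ is *$(\epsilon,b,\bar s)$-Gaussian* on $\mathcal Q\subset\mathcal P$ if, for each $P\in\mathcal Q$, there are numbers $m_P$ and $s_P\in[0,\bar s]$ such that
$$
d_{\rm P}\big(\sqrt n(T-m_P),\,N(0,s_P^2)\big)\le\epsilon,\qquad \sqrt n\,|m_P-v(P)|\le b. \tag{1}
$$

The center and variance may depend on $P$ and $n$ in any way. "Bias" refers to $m_P-v(P)$. The ceiling $\bar s$ is needed because enough added Gaussian noise makes any estimator nearly normal.

### 2.2. Motivating example: an interval outcome

Suppose that $EY=\theta_1+\theta_2EX$, that only $X$ and a lower bound $\underline Y\le Y$ are observed, and that $|\theta_2|\le1$. Let $\alpha=E\underline Y$ and $\rho=EX$. If the box for $\theta_1$ is wide enough, then
$$
v(P)=\min_{|\theta_2|\le1}(\alpha-\rho\theta_2)=\alpha-|\rho|. \tag{2}
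$$
At $\rho=0$ a whole edge is optimal, as in Gafarov's running example. The next definition isolates what matters about this point.

**Definition 2.** For a measurable function $S$ of $W$ with $|S|\le1$, let $dP_t\propto e^{tS}dP_0$. The law $P_0$ is a *kink* if, for some such $S$, $P_t\in\mathcal P$ for small $|t|$ and $t\mapsto v(P_t)$ has unequal one-sided derivatives at zero. The kink is *strict* if $S$ can be chosen so that one derivative is positive and the other negative.

**Lemma 1.** *Let $P_0\in\mathcal P$ satisfy LICQ, with multiplier $\lambda$, and put $\psi_\theta=\lambda'g(W,\theta)$. If two optimal solutions satisfy $P_0(\psi_{\theta^1}\ne\psi_{\theta^2})>0$, then $P_0$ is a kink. It is strict if $\psi_{\theta^1}$ and $\psi_{\theta^2}$ are linearly independent.*

*Proof.* See Appendix A.1.

So under LICQ a flat face is a kink whenever sampling error can tilt it.

### 2.3. Review of existing results

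Shapiro (1991) derived the limit law of the sample value of a program. Blumenthal and Cohen (1968) and Doss and Sethuraman (1989) studied the nonexistence of unbiased estimators and the variance cost of reducing bias. Hirano and Porter (2012) treated general nondifferentiable functionals, and Bei and Navjeevan (2026) treat functionals with a vanishing derivative. These impossibility results concern unbiasedness or regularity. Theorem 1 concerns the shape of the distribution, with its location and scale left free. It is related in spirit to the characterization of normality-preserving maps by Ghosh (1969).

Several estimators are known to be asymptotically normal in nonregular cases. Cho and Russell (2024) perturb the program at random and target an enlarged identified set. Liu, Bunea and Niles-Weed (2025) and Whitehouse, Chen, Austern and Syrgkanis (2025) obtain correctly centered Gaussian limits at a fixed distribution, by penalization and by softmax smoothing respectively. The question here is uniform in the distribution.

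Valid inference does not itself require a Gaussian estimator. Goff and Mbakop (2025) test feasibility directly, and Budanova and Mbakop (2026) obtain intervals of length $O(n^{-1/2})$ from such tests. The lower bounds below do not apply to those intervals.

The closest precedent for the upper bound is Lou, Bresler and Pananjady (2025). They transform a Gaussian observation with mean $\vartheta$ into a nearly Gaussian one with mean $f(\vartheta)$, and improve exponentially on the plug-in. They take $f$ smooth and $\vartheta$ bounded, and the variance grows polylogarithmically in $1/\epsilon$. Here the data have an unknown non-Gaussian law, the functional is not smooth, and the variance does not depend on $\epsilon$.

## 3. Main results

### 3.1. A lower bound for all estimators

**Theorem 1.** *Let $P_0$ be a kink with path $P_t$, and let $\bar s\ge1$. There are $c,\epsilon_0>0$ such that the following holds for all $n$ and all $\epsilon\in[e^{-n},\epsilon_0]$, with $\mathcal Q=\mathcal P\cap\{P_t:|t|\le\sqrt{\log(1/\epsilon)/n}\}$.*

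*(a) Every estimator that is $(\epsilon,b,\bar s)$-Gaussian on $\mathcal Q$ has $b\ge c\sqrt{\log(1/\epsilon)}$.*

*(b) If the kink is strict along this path, the conclusion also holds when the first condition in (1) is replaced by*
$$
d_{\rm P}\big(\sqrt n(T-m_P)/\hat s,\,N(0,1)\big)\le\epsilon
$$
*for some statistic $\hat s\in(0,\bar s]$.*

**Corollary 1.** *Suppose that $\mathcal P$ contains a kink and that $\sqrt n(T_n-v(P))$ is tight uniformly over $\mathcal P$. Then*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\ \inf_{m,s}\ d_{\rm P}\big(\sqrt n(T_n-m),N(0,s^2)\big)>0 .
$$

*Proof.* See Appendix A.2.

The proof rests on a bound on the curvature of log-probabilities along an exponential family. If an estimator is normal far into its tails, this bound passes to its center, which then cannot follow a corner. Part (b) shows that studentization does not remove the obstruction at a strict kink.

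### 3.2. The accuracy of regularized plug-in estimators

Call a family $f_\mu$, $0<\mu\le1/2$, a *smoothing* of $v$ near $w_0$ if, on a fixed neighborhood of $w_0$,
$$
|f_\mu-v|\le C\mu,\qquad \|\nabla f_\mu\|\le C,\qquad \|\nabla f_\mu(w)-\nabla f_\mu(w')\|\le \frac C\mu\|w-w'\|. \tag{3}
$$
Under LICQ, $v(\mu,\cdot)$ is a smoothing. Its gradient is $\lambda(\theta',-1)$ at the regularized solution, and Gafarov (2024, Appendix A.3) gives the required Lipschitz bounds for $\theta$ and $\lambda$. Softmax over the vertices and convolution with a smooth kernel are other examples.

**Theorem 2.** *Let $\operatorname{vec}W=\operatorname{vec}w_0+\Gamma X$, where $X\sim N(y,I)$ and $\Gamma$ is fixed. Suppose that the law at $y=0$ satisfies the conditions for a kink in Lemma 1, and let $f_\mu$ satisfy (3). There are $c,C>0$ such that, whenever $C/\sqrt n\le\mu\le c$, some $y$ with $\|y\|\le C\mu$ has*
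$$
\inf_{m,s}\ d_{\rm P}\big(\sqrt n(f_\mu(\bar W)-m),N(0,s^2)\big)\ge\frac{c}{\mu\sqrt n}.
$$

*Proof.* See Appendix A.3.

The obstruction is skewness. Along a gradient line of $f_\mu$ that runs into the kink, the norm of the gradient has to fall, and its rate of fall determines the leading third cumulant. For $\mu_n\asymp\sqrt{\log\log n/n}$, the baseline rate in Gafarov's simulations, the error is at least of order $(\log\log n)^{-1/2}$.

### 3.3. An estimator that attains the lower bound

**Theorem 3.** *There are constants $s,c,C$, depending only on $\mathcal P$, with the following property. For all $n$ and all $\epsilon\in[e^{-cn},1/2]$, there is an estimator $T$ such that every $P\in\mathcal P$ has a center $m_P$ with*
$$
d_{\rm TV}\big(\sqrt n(T-m_P),N(0,s^2)\big)\le\epsilon,\qquad 0\le v(P)-m_P\le C\sqrt{\frac{\log(1/\epsilon)}n}.
$$
*Computing $T$ requires at most $C\log(1/\epsilon)$ linear programs.*

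*Proof.* See Appendix A.4.

Suppose that $\mathcal P$ contains a kink and $\bar s\ge\max\{s,1\}$. By Theorems 1 and 3, the smallest attainable $b$ in (1) is then of order $\sqrt{\log(1/\epsilon)}$ throughout the range $e^{-cn}\le\epsilon\le\epsilon_0$. The variance in Theorem 3 is known, and the bias has the sign needed for a lower confidence bound. Only two moments are used, although the error can be far below the Berry–Esseen order $n^{-1/2}$.

The construction combines three known devices. The first is sample blocking with a median pilot (Nemirovski and Yudin, 1983). The second is the exact penalty
$$
V(w)=\min_{\theta\in\Theta}\Big\{\theta_1+\Lambda\sum_{j\in\mathcal J_=}|g_j(w,\theta)|+\Lambda\sum_{j\in\mathcal J_\le}g_j(w,\theta)_+\Big\},
$$
which Voronin (2025) applies to estimated linear programs. It is itself the value of a linear program. The third is the following result.

**Fast Bernoulli factories** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is an algorithm that, for each $p\in I$, reads i.i.d. $p$-coins and returns an $f(p)$-coin. The number of coins it reads has an exponential tail, uniformly in $p\in I$.*

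Let $K$ be a large absolute integer, fixed in the proof, and put
$$
H=\Lambda\sqrt k\,M\max_{\theta\in\Theta}\sqrt{1+\|\theta\|^2},\qquad N=\lceil3\log(3/\epsilon)\rceil,\qquad \ell=1000H\sqrt{2KN/n}.
$$

**Step 1.** Form $KN$ disjoint blocks of size $n_b=\lfloor n/(KN)\rfloor$. Let $\xi_i$ be $V/\ell$ evaluated at the mean of block $i$. Let $\hat\nu$ be a median of $\xi_1,\dots,\xi_N$.

**Step 2.** Use each remaining block for at most one toss. A *sine coin* has success probability $\{1+\sin(\xi_i-\hat\nu+\pi/4)\}/2$, and a *cosine coin* is defined likewise. Feed sine coins to the factory for $2p-1$ and cosine coins to the factory for $1/(4p-2)$, both on $[0.8,0.9]$. Multiply the two outputs. Feed independent products of this kind to the factory for $(\arctan 2p)^2$ on $[0.4,0.6]$.

**Step 3.** Produce a Poisson$(N)$ number of outputs of Step 2, and let $J$ count the successes. Draw $Q\sim\chi^2_{2J+1}$ and set
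$$
T^0=\ell\Big(\hat\nu-\frac\pi4+\sqrt{\frac Q{2N}}\Big),\qquad T=T^0-0.04\,\ell.
$$
If the blocks run out, set $T^0=\ell\hat\nu$.

The center of $T^0/\ell$ is the phase of $Ee^{i\xi_1}$, the mean direction of circular statistics. It depends only on bounded moments and is equivariant under shifts. Boundedness makes the factories applicable, and equivariance makes the pilot $\hat\nu$ cancel exactly.

### 3.4. No first-order loss in the regular case

The estimator of Theorem 3 has an inflated variance at every $P$. If a polynomially small error suffices, the inflation can be confined to a shrinking neighborhood of the nonregular set.

**Theorem 4.** *There are constants $c,C$ and estimators $T_n^*$ that are $(Cn^{-c},C\sqrt{\log n},C)$-Gaussian on $\mathcal P$ for all large $n$ and have the following property. At every $P\in\mathcal P$ with LICQ and a unique optimal solution, $\sqrt n(T^*_n-v(\bar W))\to0$ in probability.*

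*Proof.* See Appendix A.5.

By Theorem 1, the order of this bias is optimal among estimators with polynomially small error.

## 4. A closed-form illustration

In example (2), let $(\underline Y,X)$ be Gaussian with identity covariance and sample means $(\hat\alpha,\hat\rho)$. Draw $J\sim\text{Poisson}(b^2/2)$ and then $U\sim\chi^2_{2J}$, with $U=0$ if $J=0$. This is the noncentral chi-square law with zero degrees of freedom (Siegel, 1979). Define
$$
T=\min_{|\theta_2|\le1}\Big\{\hat\alpha-\hat\rho\theta_2-\sqrt{U/n}\,\sqrt{1-\theta_2^2}\Big\}=\hat\alpha-\sqrt{\hat\rho^2+U/n}.
$$
This is a regularized support function with a convex penalty and a random tuning parameter.

**Proposition 1.** *Let $m=\alpha-\sqrt{\rho^2+b^2/n}$. For all $n$, $\alpha$ and $\rho$,*
$$
0\le v-m\le b/\sqrt n,\qquad d_{\rm TV}\big(\sqrt n(T-m),N(0,2)\big)\le\bar\Phi(b).
$$

*Proof.* Degrees of freedom and noncentrality parameters add. Hence $n\hat\rho^2+U$ has the law of $(\sqrt{n\rho^2+b^2}+Z)^2$ with $Z\sim N(0,1)$, and it is independent of $\hat\alpha$. The expression inside the square is negative with probability at most $\bar\Phi(b)$. The bias bound follows from $|\rho|\le\sqrt{\rho^2+b^2/n}\le|\rho|+b/\sqrt n$. ∎

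The variance $2$ is the asymptotic variance of the unregularized estimator at every $\rho\neq0$. For $b=3$, $4$ and $5$, the error is below $1.4\times10^{-3}$, $3.2\times10^{-5}$ and $2.9\times10^{-7}$. If $U$ is replaced by its mean $b^2$, the estimator becomes a smoothing with $\mu=b/\sqrt n$. Theorem 2 then gives an error of at least $c/b$ for $C\le b\le c\sqrt n$.

## 5. Conclusion

Near a flat face, normality to accuracy $\epsilon$ costs a bias of order $\sqrt{\log(1/\epsilon)/n}$. The divergence of $\mu_n\sqrt n$ in the regularized support function thus reflects a constraint on all estimators. Its slow approach to normality is a feature of deterministic smoothing, and randomization removes it.

The sharp constant in the trade-off is not determined here. It also remains open whether the variance inflation in Theorem 3 can be avoided for every polytope, as it is in Section 4.

## Appendix A. Detailed proofs

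### A.1. Proof of Lemma 1

Write $w_0=w_{P_0}$. Under LICQ, each vertex is determined by exactly $d$ binding constraints with an invertible matrix. It therefore persists near $w_0$ as a rational function of $w$. No new vertices appear: a limit of perturbed vertices is feasible with the same constraints binding, so it is an original vertex.

Thus $v$ is locally a minimum of finitely many smooth functions. The vertices that are optimal at $w_0$ share the unique multiplier $\lambda$. It follows that the multiplier is continuous at $w_0$ and
$$
v(w)=v(w_0)+\min_{\theta\ \text{optimal at}\ w_0}\lambda'g(w-w_0,\theta)+o(\|w-w_0\|). \tag{4}
$$

For bounded $S$, we have $w_{P_t}=w_0+t\operatorname{Cov}(W,S)+O(t^2)$, and $P_t\in\mathcal P$ for small $|t|$. Complementary slackness gives $E\psi_\theta=0$. By (4), the right and left derivatives of $v(P_t)$ are the minimum and the maximum of $E[\psi_\theta S]$ over optimal $\theta$. They differ for $S=\operatorname{sign}(\psi_{\theta^1}-\psi_{\theta^2})$.

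Under linear independence, $S\mapsto(E[\psi_{\theta^1}S],E[\psi_{\theta^2}S])$ maps the bounded functions onto $\mathbb R^2$. Opposite signs can then be arranged. ∎

### A.2. Proof of Theorem 1 and Corollary 1

Let $\Pr_h$ denote probability when the sample is drawn from $P_{h/\sqrt n}$.

**Lemma 2.** *For an event $A$ of positive probability, put $r_h=(-2\log\Pr_h(A))^{1/2}$. Then, for $a\ge0$,*
$$
r_a^2+r_{-a}^2\le2r_0^2+2a^2,\qquad |r_{\pm a}-r_0|\le a.
$$

*Proof.* With $S_n=n^{-1/2}\sum_iS(W_i)$,
$$
\log{\Pr}_h(A)=\log E_0[1_Ae^{hS_n}]-n\log E_0e^{hS/\sqrt n}.
$$
The first term is convex in $h$. The subtracted term has second derivative $\operatorname{Var}_{P_{h/\sqrt n}}S\le1$. So $q(h)=r_h^2$ satisfies $q''\le2$ on $\mathbb R$, which gives the first claim.

Also $0\le q(h+x)\le q(h)+q'(h)x+x^2$ for all $x$. Hence $(q')^2\le4q$, and $\sqrt q$ is 1-Lipschitz. ∎

Put $L=\sqrt{\log(1/\epsilon)}$, and take $\epsilon_0$ small enough that $L\ge400$.

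**Lemma 3.** *If $p\in[0,1]$ and $|p-\bar\Phi(u)|\le2\epsilon$, then*
$$
\big|\min\{(-2\log p)^{1/2},L\}-\min\{u_+,L\}\big|\le4.
$$

*Proof.* For $u\ge0$, we have $(2\pi)^{-1/2}e^{-(u+1)^2/2}\le\bar\Phi(u)\le e^{-u^2/2}$. It follows that $u_+\le(-2\log\bar\Phi(u))^{1/2}\le u_++2$ for every real $u$.

If $u\le L$, then $\bar\Phi(u)\ge4\epsilon$, so $p/\bar\Phi(u)\in[1/2,3/2]$. Replacing $\bar\Phi(u)$ by $p$ then changes the square root by at most $\sqrt{2\log2}<2$. If $u>L$, then $p\le\frac32\bar\Phi(L)$, so $(-2\log p)^{1/2}\ge L-2$. ∎

*Proof of part (a).* Change the signs of $v$ and $T$ if necessary. There are then $\gamma,t_0>0$ such that, for $0\le t\le t_0$, $P_{\pm t}\in\mathcal P$ and
$$
v(P_0)-\tfrac12\{v(P_t)+v(P_{-t})\}\ge\gamma t .
$$
Set $\kappa=\min\{1/10,\ t_0,\ \gamma^2/(16\bar s)^2\}$ and $a=\kappa L$. Since $L\le\sqrt n$, we have $a/\sqrt n\le t_0$, and the laws with $h\in\{0,\pm a\}$ belong to $\mathcal Q$.

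Let $Y=\sqrt nT$, let $m_h$ be $\sqrt n$ times the center under $\Pr_h$, and put $D_\pm=m_0-m_{\pm a}$. The bias bound gives
$$
D:=\tfrac12(D_++D_-)\ge\gamma a-2b. \tag{5}
$$

Add independent $N(0,\bar s^2)$ noise to $Y$. Convolution does not increase $d_{\rm P}$, and the standard deviations $s_h$ now lie in $[1,\sqrt2\bar s]$. With $u_h(\tau)=(\tau-m_h)/s_h$, it follows that
$$
|{\Pr}_h(Y>\tau)-\bar\Phi(u_h(\tau))|\le2\epsilon\quad\text{for all }\tau.
$$
Lemmas 2 and 3 will be applied to the events $\{Y>\tau\}$.

*Step 1: the scale changes slowly.* Choose $\tau_1,\tau_2$ with $u_0(\tau_1)=L/4$ and $u_0(\tau_2)=3L/4$. Because $a+8\le0.12L$, the truncations in Lemma 3 are inactive. The Lipschitz bound of Lemma 2 gives
$$
|u_{\pm a}(\tau_j)-u_0(\tau_j)|\le a+8,\qquad j=1,2.
$$
Subtracting the two cases gives $s_0L/(2s_{\pm a})\ge L/2-2(a+8)$. Thus
$$
s_0/s_{\pm a}\ge\omega:=1-4(a+8)/L\ge1/2.
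$$

*Step 2: the center bends slowly.* Let $x=\sqrt{aL/8}\le L/4$ and $\tau=m_0+s_0x$. Then $u_{\pm a}(\tau)\le u_{\pm a}(\tau_1)<L$. For the event $\{Y>\tau\}$, Lemma 3 yields
$$
r_0\le x+4,\qquad r_{\pm a}\ge u_{\pm a}(\tau)_+-4\ge\omega\,(x+D_\pm/s_0)-4 .
$$
By the first inequality of Lemma 2,
$$
\omega(x+D/s_0)-4\le\sqrt{(x+4)^2+a^2}\le x+4+\frac{a^2}{2x}.
$$
Now $4ax/L=a^2/(2x)=\sqrt{2\kappa}\,a$ and $32x/L\le8$. Therefore $\omega D/s_0\le2\sqrt{2\kappa}\,a+16$, and
$$
D\le8\bar s\sqrt\kappa\,a+46\bar s\le\gamma a/2+46\bar s.
$$
With (5), this gives $b\ge\gamma\kappa L/4-23\bar s$. Decreasing $\epsilon_0$ proves part (a). ∎

*Proof of part (b).* Here $\gamma$ and $t_0$ can be chosen so that $v(P_{\pm t})\le v(P_0)-\gamma t$, again after a possible change of signs. Define $\kappa,a,Y,m_h$ as before, without adding noise. Put $D'=\gamma a-2b$. If $D'\le0$, there is nothing to prove.

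Otherwise consider $A=\{Y-m_0>\hat sL/2\}$. On this event, $(Y-m_{\pm a})/\hat s>L/2+D'/\bar s$. By Lemma 3,
$$
r_0\le L/2+4,\qquad r_{\pm a}\ge\min\{L/2+D'/\bar s,\ L\}-4.
$$
Lemma 2 gives $\min\{r_a,r_{-a}\}\le L/2+4+a^2/L$. Since $\kappa a+8<L/2$, it follows that $D'\le\bar s(\kappa a+8)\le\gamma a/2+8\bar s$. Hence $b\ge\gamma\kappa L/4-4\bar s$. ∎

*Proof of Corollary 1.* Choose $B$ so that $\Pr(\sqrt n|T_n-v(P)|>B)\le0.1$ for all $P$ and all large $n$. A normal law within distance $0.1$ of $\sqrt n(T_n-v(P))$ gives mass at least $0.8$ to $[-B-1,B+1]$. Its absolute mean and its standard deviation are therefore at most $B+1$.

If the lower limit were zero, then for each small fixed $\epsilon$ the estimator would be $(\epsilon,B+1,B+1)$-Gaussian for infinitely many $n$. This contradicts part (a). ∎

### A.3. Proof of Theorem 2

Put $b=\mu\sqrt n$, and let $w(y)$ be the mean of $W$. By (4),
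$$
v(w(y))=v(w_0)+\Psi(y)+o(\|y\|),\qquad\Psi(y)=\min_{x\in F}x'y,
$$
where $F$ is a compact convex set with more than one point. Let $x_0$ and $x_1$ be points of $F$ with the smallest and largest norms, $\sigma_0<\sigma_1$. Put $\Delta=(\sigma_1-\sigma_0)/3$.

Let $\chi$ be a fixed smooth cutoff that equals one near $y=0$ and is supported where (3) holds. Define
$$
f(h)=\sqrt n\,\chi(h/\sqrt n)\{f_\mu(w(h/\sqrt n))-v(w_0)\},\qquad\bar f(h)=Ef(h+Z),\quad Z\sim N(0,I).
$$
The gradient of $f$ is bounded and globally $(C/b)$-Lipschitz. So $\bar f$ is smooth, and $|\bar f-f|+\|\nabla\bar f-\nabla f\|\le C/b$.

There is a constant $C_0$ such that, for each fixed $A$, all $b\ge1$ and all sufficiently small $\mu$,
$$
|\bar f(h)-\Psi(h)|\le C_0b\quad\text{for }\|h\|\le Ab. \tag{6}
$$
For such $h$ and $y=h/\sqrt n$, the statistic $\sqrt n(f_\mu(\bar W)-v(w_0))$ equals $f(h+Z)$ except with probability $O(1/n)=O(b^{-2})$.

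*Step 1: a point with curvature along the gradient.* Let $A_1=2C_0/\Delta$. Since $\Psi(-A_1b\,x_1/\sigma_1)=-A_1b\sigma_1$, (6) and the mean value theorem give a point $h_0$ with $\|h_0\|\le A_1b$ and
$$
\|\nabla\bar f(h_0)\|\ge\sigma_1-\Delta=\sigma_0+2\Delta.
$$
Run the flow $\dot h_t=\nabla\bar f(h_t)$ from $h_0$ for time $A_2b$, where $A_2=(2C_0+2\sigma_1A_1+1)/\Delta^2$. Its speed $\sigma(t)=\|\nabla\bar f(h_t)\|$ is bounded, so (6) applies along the path for a fixed $A$.

While $\sigma(t)\ge\sigma_0+\Delta$,
$$
\frac d{dt}\{\bar f(h_t)-x_0'h_t\}\ge\sigma(t)\{\sigma(t)-\sigma_0\}\ge\Delta^2 .
$$
The quantity being differentiated starts at or above $-(C_0+2\sigma_1A_1)b$. It never exceeds $C_0b$, because $\Psi(h)\le x_0'h$. Hence $\sigma(t)$ reaches $\sigma_0+\Delta$ before time $A_2b$.

The derivative of $\sigma^2/2$ along the flow is $\nabla\bar f'\,\nabla^2\bar f\,\nabla\bar f$. So there is a point $h$ on the path at which $e=\nabla\bar f(h)$ satisfies
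$$
\Delta\le\|e\|\le C,\qquad e'\nabla^2\bar f(h)e\le-\frac{\Delta^2}{A_2b}.
$$

*Step 2: from curvature to distance.* At this point let $Z_1=e'Z/\|e\|$, and write
$$
Y=\frac{f(h+Z)-\bar f(h)}{\|e\|}=Z_1+R,\qquad |R|\le\frac{C(1+\|Z\|^2)}b .
$$
Gaussian integration by parts gives
$$
E[(Z_1^2-1)R]=e'\nabla^2\bar f(h)e/\|e\|^3\le-c_1/b
$$
for a constant $c_1>0$.

Fix a smooth function $\eta$ whose derivative is even, compactly supported, and satisfies $E\eta'(Z_1)=0$. Choose it with $\eta'(Z_1)$ close enough to $Z_1^2-1$ in $L^2$ that $E[\eta'(Z_1)R]\le-c_1/(2b)$. By Cauchy–Schwarz, this choice can be made independently of $n$ and $\mu$. Taylor's theorem gives
$$
E\eta(Y)\le E\eta(Z_1)-c_1/(2b)+Cb^{-2}. \tag{7}
$$

Suppose that $d_{\rm P}(Y,N(m,s^2))\le1/b$, since otherwise the bound already holds. The characteristic functions of $N(m,s^2)$ and $N(0,1)$ then differ by $O(1/b)$ on $[0,1]$. For large $b$, this forces $|m|+|s-1|\le C/b$. Because $E\eta'(Z_1)=E[Z_1\eta'(Z_1)]=0$,
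$$
E\eta(m+sZ_1)=E\eta(Z_1)+O(b^{-2}).
$$
The function $\eta$ is bounded and Lipschitz, so comparison with (7) gives $d_{\rm P}(Y,N(m,s^2))\ge c/b$ for large $b$. Rescaling by $\|e\|$ and removing the cutoff change only the constant. ∎

### A.4. Proof of Theorem 3

*The blocks.* For $P\in\mathcal P$, the penalty in $V(w_P)$ is at least $\lambda'g(w_P,\theta)$ and vanishes on the identified set. Lagrangian duality gives $V(w_P)=v(P)$.

The function $V$ is $(H/M)$-Lipschitz. Its value at a block mean therefore has mean squared error at most $H^2/n_b$. For small $c$ we have $KN\le n$, so $n_b\ge n/(2KN)$ and $\ell\ge1000H/\sqrt{n_b}$. With $\nu=v(P)/\ell$, Chebyshev's inequality gives
$$
\Pr(|\xi_i-\nu|>0.01)\le0.01 .
$$
Consequently $z=Ee^{i(\xi_1-\nu)}$ satisfies $|z-1|\le0.03$. Define $\phi=\nu+\arg z$, so that $|\phi-\nu|\le0.04$.

*The pilot.* By Hoeffding's inequality, $|\hat\nu-\nu|\le0.01$ except with probability at most $e^{-2(0.49)^2N}\le e^{-N/3}$. Condition on such a pilot, and put $\beta=\phi-\hat\nu+\pi/4$. Then $|\beta-\pi/4|\le0.05$. For an unused block $j$,
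$$
Ee^{i(\xi_j-\hat\nu+\pi/4)}=|z|e^{i\beta}.
$$

*The coins.* Suppose for now that the supply of blocks is unlimited. The sine and cosine coins have success probabilities $(1+|z|\sin\beta)/2$ and $(1+|z|\cos\beta)/2$, both in $[0.8,0.9]$. The product in Step 2 has success probability
$$
|z|\sin\beta\cdot\frac1{2|z|\cos\beta}=\frac{\tan\beta}2\in[0.4,0.6].
$$
Step 2 thus returns independent $\beta^2$-coins.

The number of blocks used for one output has an exponential tail with absolute constants. Indeed, if it exceeds $Aj$, then either the last factory read more than $j$ products, or the first $j$ products used more than $Aj$ blocks. For a large absolute $A$, both probabilities decay exponentially in $j$, the second by Chernoff's bound.

A Poisson$(N)$ variable exceeds $3N$ with probability at most $e^{-N}$. For a large absolute $K$, $3N$ outputs use more than $(K-1)N$ blocks with probability at most $e^{-2N}$. So the actual procedure agrees with the unlimited one except with probability at most $e^{-N}+e^{-2N}\le e^{-N/3}$.

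*The Gaussian variable.* In the unlimited procedure, Poisson thinning gives $J\sim\text{Poisson}(N\beta^2)$. By the Poisson mixture representation, $Q$ is noncentral chi-square with one degree of freedom and noncentrality $2N\beta^2$. Thus $\sqrt{Q/(2N)}$ has exactly the law of $|\beta+Z/\sqrt{2N}|$, where $Z\sim N(0,1)$.

The absolute value matters with probability $\bar\Phi(\beta\sqrt{2N})\le e^{-N/3}$. Without it,
$$
T^0=\ell\Big(\hat\nu-\frac\pi4+\beta+\frac Z{\sqrt{2N}}\Big)=\ell\phi+\frac{sZ}{\sqrt n},\qquad s=1000H\sqrt K.
$$
This law does not depend on the pilot. Adding the three error probabilities gives
$$
d_{\rm TV}\big(\sqrt n(T^0-\ell\phi),N(0,s^2)\big)\le3e^{-N/3}\le\epsilon .
$$
Finally, $m_P=\ell\phi-0.04\ell$ satisfies $0\le v(P)-m_P\le0.08\ell$, and $N\le C\log(1/\epsilon)$. ∎

### A.5. Proof of Theorem 4

Let $\mathcal O$ be the largest open set on which $V$ is twice continuously differentiable. Put $\zeta(w)=\min\{1,\operatorname{dist}(w,\mathcal O^c)\}$. By compactness,
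$$
B(\delta)=\sup\{\|\nabla^2V(w)\|:\zeta(w)\ge\delta/4,\ \|w\|\le M+1\}<\infty,
$$
where an empty supremum is zero. Choose $\delta=\delta_n\to0$ so slowly that $B(\delta)+1/\delta=n^{o(1)}$.

*Construction.* Set aside $\lceil\delta n\rceil$ observations, with sample mean $\tilde w$. Put $\hat\zeta=\zeta(\tilde w)$. When $\hat\zeta>0$, let $\hat\sigma^2$ be the sample variance of $\langle\nabla V(\tilde w),W\rangle$ over these observations.

From the other $n_1$ observations, compute their mean $\bar W_1$ and the estimator $T^0$ with $\epsilon=1/n$. Let $\chi(x)=\min\{1,(3-x)_+\}$, let $Z$ be an independent standard normal, and define
$$
T_n^*=\begin{cases}T^0,&\hat\zeta\le\delta,\\[2pt] V(\bar W_1)+\chi(\hat\zeta/\delta)\sqrt{(s^2-\hat\sigma^2)_+/n_1}\;Z,&\hat\zeta>\delta.\end{cases}
$$

Call a quantity *negligible* if it is $O(n^{-c})$ for some $c>0$, uniformly in $P$. Apply the inequalities of Chebyshev and von Bahr–Esseen to the observations set aside. Outside an event of negligible probability, $\|\tilde w-w_P\|\le n^{-1/4}\le\delta/4$ and their sample covariance has negligible error. Condition on these observations. It suffices to approximate the conditional law by a normal law that does not depend on them.

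*Case 1: $\zeta(w_P)\le\delta/2$.* The first branch is used, and Appendix A.4 gives the claim with center $\ell\phi$.

*Case 2: $\zeta(w_P)>\delta/2$.* Use Taylor's theorem within distance $\delta/4$ of $w_P$, and the Lipschitz property of $V$ beyond it. For every $w$,
$$
|V(w)-v(P)-\langle\nabla V(w_P),w-w_P\rangle|\le n^{o(1)}\|w-w_P\|^2 .
$$
Let $\sigma^2=\operatorname{Var}_P\langle\nabla V(w_P),W\rangle\le H^2$. Under Assumption 2, Lindeberg's replacement argument gives a polynomial rate in $d_{\rm P}$ for the linear term, with no lower bound on $\sigma$ required. Markov's inequality controls the remainder. Hence, for the mean $\bar W_{(j)}$ of $j\ge\sqrt n$ observations,
$$
d_{\rm P}\big(\sqrt j\,\{V(\bar W_{(j)})-v(P)\},N(0,\sigma^2)\big)\ \text{is negligible.} \tag{8}
$$
Put
$$
\tilde s^2=\sigma^2+\chi(\zeta(w_P)/\delta)^2(s^2-\sigma^2)\le s^2.
$$

On the second branch, $\hat\sigma^2-\sigma^2$ and $\chi(\hat\zeta/\delta)-\chi(\zeta(w_P)/\delta)$ are negligible. By (8), $\sqrt{n_1}(T_n^*-v(P))$ is within negligible distance of $N(0,\tilde s^2)$.

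The first branch can occur only if $\zeta(w_P)\le2\delta$, in which case $\tilde s=s$. Moreover,
$$
|\ell\phi-v(P)|=\ell\,|\arg z|\le2\ell\,|E\sin(\xi_1-\nu)| .
$$
The expectation is negligible by (8) with $j=n_b$, because sine is odd and $\ell\sqrt{n_b}\ge1000H$. Since $\sqrt n\,\ell=O(\sqrt{\log n})$, the quantity $\sqrt n|\ell\phi-v(P)|$ is also negligible. The same normal approximation therefore holds on this branch.

The factor $\sqrt{n/n_1}$ is absorbed into $s_P$. This proves the uniform statement.

Finally, fix $P$ with LICQ and a unique optimal solution. By Appendix A.1, $v$ is smooth near $w_P$ and the multiplier stays below $\Lambda$ in sup norm. So $V=v$ there, and $w_P\in\mathcal O$. With probability tending to one, $\hat\zeta\ge3\delta$ and $T_n^*=v(\bar W_1)$. Since $n_1/n\to1$, we have $\sqrt n(\bar W_1-\bar W)\to0$ in probability, which gives the last claim. ∎
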